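# STOCHASTIC APPROXIMATION UNDER DEPENDENT NOISE OF UNKNOWN LAW: THE EXACT MINIMAX REGRET

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A function of $N$ variables with a Hölder Hessian and a strongly attracting minimum is minimized from $n$ noisy measurements. The errors may be biased, dependent or nonrandom. We assume that their squares are uniformly integrable and that the empirical laws of long stretches approach a compact set $\mathcal P$ of stationary laws with finite variance. The asymptotic minimax regret over this class is proved to be $N\sigma\sqrt n$, with $\sigma$ given by a variational formula. There is one formula for noise independent of the whole probing sequence and another for noise that may react to past probes. In each case one algorithm, which knows $n$ but not $\mathcal P$, is optimal for all $\mathcal P$. No mixing is assumed. For a Gaussian law, $\sigma^2$ is the essential infimum of the spectral density in the first case and its geometric mean in the second. For noise known only to be bounded by $B$, $\sigma=B/\pi$.

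## 1. INTRODUCTION

Let $f$ be an unknown smooth function of $N$ variables with minimum point $\theta_*$. An algorithm chooses $x_1,\dots,x_n$ in turn and observes $y_t=f(x_t)+\xi_t$. Its regret, or total search loss, is

$$R_n=\mathbb E\sum_{t=1}^n\big(f(x_t)-f(\theta_*)\big).$$

We ask how small $R_n$ can be when the errors are dependent and their law is unknown.

Granichin [1] showed that the randomized procedure of Polyak and Tsybakov [2] keeps its rate under any noise that has bounded second moments and is independent of the current probe. This leaves open what a given noise really costs, and whether its dependence can be exploited without being known. Later work found the order $N\sqrt n$ of the regret [3,4], the dependence of the final error on the dimension [5–7], and optimal orders under Markov noise [8]. These bounds describe the noise by its size or mixing time and hold up to constant or logarithmic factors. Efficient procedures for an unknown noise law are known for root finding with independent errors [9] and for time series driven by independent innovations [10,11]. In our problem the probing signal must also be fitted to the noise.

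We determine the exact constant in the regret. To each stationary law $P$ we attach two numbers $\sigma_0(P)\le\sigma_1(P)$. The first governs noise that ignores the probes. The second governs noise that may depend on past probes, as [1] permits. A single algorithm attains each constant for all laws. It multiplies a whole feedback signal by a random sign, so that a nonlinear statistic of the measurements gives gradient estimates with uncorrelated leading errors. It selects the signal and the statistic on line, offering a slowly rising price for information.

Several tools are borrowed. They are simultaneous perturbation estimates of the gradient and Hessian [12], a pilot search followed by a Newton step (as in [6]), Huber's variational form of the Fisher information [13], exponential weights [14], and the van Trees inequality [15], which was used for regret in [16]. Probing at the frequency of least noise is classical when the spectrum is known [17].

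The results are asymptotic, with $N$ fixed and $n$ known. The function is fixed, so the random parameter of [1] is not treated. The last section computes the constants for Gaussian noise and for unknown but bounded noise.

## 2. PROBLEM STATEMENT

Let $\Theta\subset\mathbb R^N$ be convex and compact with nonempty interior, and let $\Theta'$ be its closed $\Delta$-neighbourhood, $\Delta>0$. We write $|\cdot|$ for the Euclidean and operator norms and $\|\cdot\|$ for the mean square norm.

An *algorithm* prescribes, for each $n$, points $x_t\in\Theta'$ that are measurable functions of $y_1,\dots,y_{t-1}$ and $\omega_1,\dots,\omega_t$. The $\omega_t$ are independent uniform variables from which the probes are generated.

A *sequence of problems* consists of a function $f$ and a noise $\xi_1,\dots,\xi_n$ for every $n$. Both may depend on $n$. They satisfy the following conditions with fixed $L,\delta>0$ and $0<\alpha\le1$.

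1. On $\Theta'$ we have $|f|,|\nabla f|,|\nabla^2f|\le L$ and $|\nabla^2f(x)-\nabla^2f(x')|\le L|x-x'|^\alpha$.

2. For some $\theta_*\in\Theta$ and all $x\in\Theta'$, $(x-\theta_*,\nabla f(x))\ge\delta|x-\theta_*|^2$.

3. The variables $\xi_t^2$ are uniformly integrable over $t$ and $n$.

4. The noise is of *kind 0*, meaning that the sequences $\xi$ and $\omega$ are independent, or of *kind 1*, meaning only that each $\omega_t$ is independent of $(\xi_1,\dots,\xi_t,\omega_1,\dots,\omega_{t-1})$.

Thus $\nabla f(\theta_*)=0$, and $H=\nabla^2f(\theta_*)$ has spectrum in $[\delta,L]$. We take $L$ so large that the functions $f_\theta+\mu$ are admissible, where $f_\theta(x)=\frac\delta2|x-\theta|^2$, $\theta\in\Theta$, $|\mu|\le1$.

For a time interval $I$, let $\hat P_I$ be the law on $\mathbb R^{\mathbb N}$ of $(\xi_t,\xi_{t+1},\dots,\xi_{\max I},0,0,\dots)$ when $\xi$ is fixed and $t$ is uniform on $I$. Let $\mathcal P$ be a weakly compact set of stationary laws. The sequence of problems has *type* $\mathcal P$ if the following holds.

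5. $\Pr(\hat P_I\in U)\to1$ for every open $U\supset\mathcal P$ and all nonrandom intervals $I=I_n\subset[1,n]$ with $|I|\ge\sqrt n$ and $\max I=O(|I|)$.

For a noise of kind 1, conditions 3 and 5 refer to the actual run of the algorithm. A stationary ergodic process with law $P$ and finite variance has type $\{P\}$, also after a uniformly vanishing perturbation is added. Every uniformly bounded noise has some type.

A *test* of length $m$ consists of functions $u=(u_1,\dots,u_m)$ and $\psi$ of $z\in\mathbb R^m$, bounded together with all their derivatives. We require $u$ to be *causal*: $u_t$ depends only on $z_1,\dots,z_{t-1}$. Here $u$ is a probing signal and $\psi$ is the statistic that receives it. The gain and the cost of the test are

$$a=\sum_tu_t\,\partial_t\psi,\qquad c=\tfrac12(|u|^2+\psi^2).$$

Every test is of kind 0. A test is of kind 1 if $u_1=\dots=u_{m-1}=0$. Put

$$\sigma_i(P)=\inf\Big\{\frac{\mathbb E_Pc}{\mathbb E_Pa}:\ \text{tests of kind } i \text{ and any length with }\mathbb E_Pa>0\Big\}.\tag1$$

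Replacing $(u,\psi)$ by $(\pm su,\psi/s)$ shows that $\sigma_i(P)$ is the largest $\sigma$ for which all tests of kind $i$ satisfy

$$\sigma\,|\mathbb E_Pa|\le\|u\|\,\|\psi\|.\tag2$$

Adding a constant to the noise does not change $\sigma_i$.

## 3. MAIN RESULT

We describe the algorithm $\mathcal A_i$, $i\in\{0,1\}$, for large $n$. Put

$$\eta=\alpha/40,\quad T=\lfloor n^{1-\eta}\rfloor,\quad k=\lceil\log n\rceil,\quad h=n^{1/4}T^{-1/2},\quad r=n^{-1/4+\eta}.$$

All vectors $\zeta,\zeta'$ below are drawn afresh, uniformly from $\{-1,1\}^N$.

*Experts.* Fix a countable list of tests of kind $i$ that approximates $(\mathbb E_Pa,\mathbb E_Pc)$ for every test of that kind and every $P$. Such a list is obtained from countable $C^1$-dense sets of smooth compactly supported functions, with $u_1$ rational. Among the first $k$ tests, keep those of length at most $k$ whose functions and partial derivatives up to order three are bounded by $k$. Add the tests of length one

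$$u_1=2\sqrt l,\qquad\psi=2\sqrt l\,\sin(2z_1/l),\qquad l=1,\dots,k.\tag3$$

Place each test on consecutive coordinates of $\mathbb R^k$, with $u_t=0$ elsewhere. Use all positions if $i=0$ and only the rightmost position if $i=1$.

An *expert* is a placed test with a starting round in $\{1,\dots,kT+1\}$. It proposes the zero test before that round and its own test from then on. If expert $j$ proposes gain $a_{bj}$ and cost $c_{bj}$ in round $b$, put

$$G_{bj}=a_{bj}-c_{bj}/\lambda_b,\qquad\lambda_b=1/k+b/T.$$

The number $\lambda_b$ is the price offered for a unit of gain.

*Stage 1.* Start from any $\theta_0\in\Theta$ and make $T$ steps of the following version of the recursion of [1,2], where $\Pi_\Theta$ is the projection:

$$x_t=\theta_{t-1}+h_t\zeta_t,\qquad\theta_t=\Pi_\Theta\Big(\theta_{t-1}-\frac{2y_t\zeta_t}{\delta th_t}\Big),\qquad h_t=\frac{\Delta}{\sqrt N}\,t^{-1/4}.\tag4$$

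Put $\tilde\theta=\theta_T$.

*Stage 2.* Measure $\lfloor n^{1/4}\rfloor$ times at $\tilde\theta+n^{-1/32}(\zeta_t+\zeta'_t)$. Project the average of $n^{1/16}y_t\zeta_t\zeta_t'^{\top}$, in the Frobenius norm, on the symmetric matrices with spectrum in $[\delta,L]$. Call the result $\tilde H$ and put $D=\tilde H^{-1/2}$.

*Stage 3.* There are $kT$ rounds. A round lasts $k$ instants if $i=0$ and one instant if $i=1$. Let $W_b$ be the last $k$ instants up to the end of round $b$, and let $Y_b\in\mathbb R^k$ be the measurements on $W_b$.

At the start of round $b$, draw an expert $j$ with probability proportional to

$$\exp\Big(T^{-1/2}\sum_{b'<b}G_{b'j}(Y_{b'})\Big).$$

Denote its proposal by $u_b,\psi_b,a_b,c_b$, and draw $\zeta_b$ independently. If the $s$-th instant of $W_b$ belongs to round $b$, measure then at

$$\tilde\theta+h\,u_{b,s}(Y_b)\,D\zeta_b.$$

By causality this uses only earlier measurements.

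Let $\nu$ be the first round in which $A_b=\sum_{b'\le b}a_{b'}(Y_{b'})\ge T$. The stage then *succeeds*, and its remaining measurements are made at $\tilde\theta$. If there is no such round, put $\nu=kT$.

*Stage 4.* Compute

$$\hat g=\frac1{hT}\sum_{b\le\nu}\zeta_b\psi_b(Y_b),\qquad\hat\theta=\tilde\theta-D\hat g.$$

If Stage 3 succeeded and $|\hat g|\le r$, *accept* $\hat\theta$ and stay there until time $n$. Otherwise run (4) anew until time $n$.

**Theorem.** *Let $i\in\{0,1\}$. All sequences of problems below satisfy conditions 1–4.*

*(a) Let $\mathcal P$ be a compact set of stationary laws. On every sequence of problems of kind $i$ and type $\mathcal P$, the algorithm $\mathcal A_i$ satisfies*

$$\limsup_{n\to\infty}R_n/\sqrt n\le N\sup_{P\in\mathcal P}\sigma_i(P).$$

*(b) Let $P$ be stationary with finite variance. For every algorithm there is a sequence of problems of kind $i$ and type $\{P\}$, with functions of the form $f_\theta$, such that*

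$$\liminf_{n\to\infty}R_n/\sqrt n\ge N\sigma_i(P).$$

*(c) For $i=0$, the inequality in (b) can also be enforced by a noise equal to a process with law $P$ plus a nonrandom drift bounded by $n^{-1/5}$. With no drift it can be enforced with $N\sigma_0(P)/\sqrt2$ on the right.*

Hence, if the laws in $\mathcal P$ have finite variance, the minimax value of $\limsup R_n/\sqrt n$ for kind $i$ and type $\mathcal P$ equals $N\sup_{\mathcal P}\sigma_i$. When a stationary law is known exactly and no drift is allowed, (c) leaves a factor $\sqrt2$. We remove that factor only for Gaussian laws, in Section 4.

### Proof of (a)

Constants $C$ do not depend on $n$. The symbol $\tilde O$ denotes a nonrandom bound up to a power of $\log n$.

**Lemma 1.** *Start (4) at a nonrandom instant, and let $E$ be an event determined by the earlier run. Put $v=\sup_t\mathbb E[(1+\xi_t^2)1_E]$. Then $d_t=\mathbb E[|\theta_t-\theta_*|^21_E]\le Cvt^{-1/2}$, and the expected regret of $t$ steps on $E$ is at most $Cv\sqrt t$.*

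*Proof.* We follow [1]. Given the past and $\xi_t$, the vector $y_t\zeta_t/h_t$ has mean $\nabla f(\theta_{t-1})+O(h_t)$. Its squared norm is at most $C(1+\xi_t^2)/h_t^2$. Condition 2 and the projection inequality give

$$d_t\le(1-2/t)d_{t-1}+Cvt^{-3/2}.$$

Multiply by $t(t-1)$ and sum over $t\ge2$. Since also $d_0,d_1\le Cv$, the first claim follows. The second follows from $f(x)-f(\theta_*)\le L|x-\theta_*|^2$. ∎

*Step 1: the pilot estimates.* Stages 1 and 2 cost $O(\sqrt T+n^{1/4})=o(\sqrt n)$. Put $e=\tilde\theta-\theta_*$, so that $\mathbb E|e|^2\le CT^{-1/2}$.

Each matrix averaged in Stage 2 has conditional mean $\nabla^2f(\tilde\theta)+O(n^{-\alpha/32})$ and second moment $O(n^{1/8})$. Therefore the bounded variable $\kappa=|\tilde H-H|+|e|^\alpha+r^\alpha$ satisfies

$$\mathbb E\kappa^2\le Cn^{-\alpha/16}.\tag5$$

For $|x-\tilde\theta|\le Cr$, Taylor's formula gives

$$f(x)-f(\theta_*)\le\tfrac12(1+C\kappa)\,|D^{-1}(x-\theta_*)|^2.\tag6$$

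*Step 2: one round.* Let $\mathcal G_b$ be generated by the run before round $b$ and by the noise up to the end of that round. By condition 4, the random variable used for the draws of round $b$ is independent of $\mathcal G_b$. This is why rounds last only one instant when $i=1$.

Let $w_b$ be the value that $Y_b$ would take if round $b$ used the zero test. It is $\mathcal G_b$-measurable. Dropping the index $b$, we have

$$Y_s-w_s=f(\tilde\theta+hu_s(Y)D\zeta)-f(\tilde\theta)=\tilde O(h).$$

Put $g=D\nabla f(\tilde\theta)$. A first expansion gives $Y-w=hu(w)(g,\zeta)+\tilde O(h^2)$. Substitute this in $u_s(Y)$ and expand $f$ and $\psi$ to second order. We obtain

$$\psi(Y)=\psi(w)+h\,a(w)(g,\zeta)+h^2q(\zeta)+\tilde O(h^{2+\alpha}).$$

Here $q$ is a quadratic form whose coefficients are $\tilde O(1)$ and do not depend on $\zeta$. Since $\mathbb E\zeta\zeta^\top$ is the identity and $\zeta q(\zeta)$ is odd,

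$$\zeta_b\psi_b(Y_b)=\zeta_b\psi_b(w_b)+h\,a_b(w_b)g+M_b+\tilde O(h^{2+\alpha}),\tag7$$

where the $M_b=\tilde O(h)$ are martingale differences.

*Step 3: the price paid.* Put $V=T^{-1}\sum_{b\le\nu}c_b(w_b)$. We prove that

$$V\text{ is uniformly integrable},\qquad\Pr(\text{success})\to1,\qquad\limsup\mathbb EV\le\sup_{\mathcal P}\sigma_i.\tag8$$

We use the following bound [14, Ch. 2]. Suppose that $J$ experts receive arbitrary rewards in $[-G,G]$ and are weighted exponentially with rate $\varepsilon$. Then over $b$ rounds the sum of the weighted average rewards is at least the total reward of any expert minus $\varepsilon^{-1}\log J+\varepsilon bG^2/2$. In our case this deficit is $\tilde O(\sqrt T)$.

Let $\bar w_b=(\xi_t+f(\tilde\theta))_{t\in W_b}$. For $k\le b\le\nu$, the vectors $Y_b,w_b,\bar w_b$ differ by $\tilde O(h)$. Exchanging them therefore changes cumulative gains and rewards by $\tilde O(hT)$. At the point $w_b$, the reward of the drawn expert minus the weighted average is a martingale difference of size $\tilde O(1)$. By Doob's inequality there is a variable $\Xi\ge0$ with $\mathbb E\Xi^2=\tilde O(h^2)$ such that, for all $j$ and all $b\le\nu$,

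$$A_b-\sum_{b'\le b}\frac{c_{b'}(w_{b'})}{\lambda_{b'}}\ \ge\ \sum_{b'\le b}G_{b'j}(\bar w_{b'})-T\Xi.\tag9$$

Apply (9) to an expert that never starts. The prices increase, the costs are nonnegative and $A_\nu\le T+\tilde O(1)$. Hence

$$V\le\lambda_\nu+(k+1)\Xi+\tilde O(1/T).\tag{10}$$

Inequality (9) has a second consequence:

(S) If $\Xi\le1$ and some expert earns at least $2T$ on $\bar w_1,\dots,\bar w_b$, then Stage 3 succeeds by round $b$.

For $l<k$, consider the test (3) started in round $lT+1$. Its reward is at least $4-16z_1^2/l^2$. The coordinates of $\bar w_b$ have bounded second moments. By Markov's inequality, this expert earns $2T$ in $T$ rounds except with probability $C/l^2$. Also $\Pr(\Xi>1)\le k^{-2}$ for large $n$. So (S) gives $\Pr(\lambda_\nu>l+2)\le C/l^2$ for all $l\ge1$, and the probability of failure is $O(k^{-2})$. With (10), this proves the first two claims of (8).

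Now fix $\lambda'>\lambda>\sup_{\mathcal P}\sigma_i$. Let $P\in\mathcal P$ and $|s|\le L$. Translating a nearly optimal test in (1), multiplying $u$ and $\psi$ by a large number and approximating, we find a listed test with

$$\mathbb E_P\,(a-c/\lambda)(z_1+s,\dots,z_m+s)>\frac3{\lambda'-\lambda}.\tag{11}$$

This condition is open in $(P,s)$. By compactness, finitely many listed tests suffice for all $(P,s)\in U\times[-L,L]$, where $U$ is an open set containing $\mathcal P$. For large $n$ the algorithm keeps all of them.

Let $I$ be the time interval occupied by the rounds $\lambda T<b\le\lambda'T$. By condition 5, with probability tending to one, one of these tests satisfies (11) for $P=\hat P_I$ and $s=f(\tilde\theta)$. The left side of (11) is then an average over all positions in $I$.

If $i=1$, these positions correspond to the rounds, apart from $O(1)$ of them. If $i=0$, all but a fraction $O(1/k)$ lie inside one window $W_b$. Some fixed position in the window then does as well as the average, up to $o(1)$.

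In both cases $\lambda_b\ge\lambda$ in these rounds. Hence an expert that starts in the first of them earns at least $(3-o(1))T$. By (S), $\Pr(\lambda_\nu\le\lambda'+1/k)\to1$. Uniform integrability and (10) complete the proof of (8).

*Step 4: the regret.* Since $\kappa$ is bounded and tends to zero in probability, (8) gives $\mathbb E\kappa V\to0$.

By (6), a measurement of Stage 3 costs at most

$$\tfrac12(1+C\kappa)\big(\sqrt N\,h|u_{b,s}(Y_b)|+C|e|\big)^2,$$

where $u_b=0$ for $b>\nu$. We have $k^2T\,\mathbb E|e|^2=o(\sqrt n)$ and $h^2=\sqrt n/T$. By Minkowski's inequality, Stage 3 costs at most

$$\frac{N\sqrt n}{2T}\,\mathbb E\sum_{b\le\nu}|u_b(w_b)|^2+o(\sqrt n).\tag{12}$$

Put $Z=(hT)^{-1}\sum_{b\le\nu}\zeta_b\psi_b(w_b)$. Its terms are martingale differences. Thus, for any bounded $\phi$ determined before Stage 3,

$$\mathbb E\,\phi|Z|^2=\frac N{T\sqrt n}\,\mathbb E\,\phi\sum_{b\le\nu}\psi_b(w_b)^2.\tag{13}$$

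On success, $T^{-1}\sum_{b\le\nu}a_b(w_b)=1+\tilde O(h)$. On this event (7) gives $\hat g=g+Z+Z'$, where, with $Z'=0$ on failure,

$$\mathbb E|Z'|^2=\tilde O\big(h^2T^{-1/2}+T^{-1}+h^{2+2\alpha}\big)=o(n^{-1/2}).$$

The second moments of $g,Z,Z'$ are $o(r^2)$. So the probability of acceptance tends to one. By Lemma 1 and condition 3, the restart of (4) costs $o(\sqrt n)$.

On acceptance, condition 2 gives $|e|\le C|g|\le C(r+|Z|+|Z'|)$. Moreover,

$$\hat\theta-\theta_*=\big(e-\tilde H^{-1}\nabla f(\tilde\theta)\big)-D(Z+Z'),$$

and the first bracket is $O(\kappa|e|)$. By (6),

$$f(\hat\theta)-f(\theta_*)\le\tfrac12\big((1+C\kappa)|Z|+C\kappa r+C|Z'|\big)^2.$$

By (5), $r^2\mathbb E\kappa^2=o(n^{-1/2})$. In view of (13), staying at $\hat\theta$ costs at most

$$\frac{N\sqrt n}{2T}\,\mathbb E\sum_{b\le\nu}\psi_b(w_b)^2+o(\sqrt n).$$

Adding (12) gives $R_n\le N\sqrt n\,\mathbb EV+o(\sqrt n)$. Now (8) proves (a). ∎

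### Proof of (b) and (c)

We first express (1) through Fisher information. Let $P_m$ be the law of the first $m$ coordinates under $P$.

**Lemma 2.** *Let $\sigma>0$.*

*(i) $\sigma_0(P)\ge\sigma$ if and only if every $P_m$ has a density $p\in W^{1,1}(\mathbb R^m)$ whose scores $s_t=\partial_tp/p$ satisfy, for all bounded measurable causal $u$,*

$$\mathbb E\sum_tu_ts_t=0,\qquad\Big\|\sum_tu_ts_t\Big\|\le\|u\|/\sigma.\tag{14}$$

*(ii) $\sigma_1(P)\ge\sigma$ if and only if, for every $j$, the conditional law of $z_j$ given $z_1,\dots,z_{j-1}$ almost surely has an absolutely continuous density with Fisher information at most $\sigma^{-2}$.*

*Proof.* (i) Take a constant coordinate vector $u$ in (2). The Riesz theorem gives $s_t\in L^2(P_m)$ with $\mathbb E\partial_t\psi=-\mathbb E\psi s_t$ for all $\psi$. So the distributional derivatives of $P_m$ are the finite measures $s_tP_m$. Translation of $P_m$ is then continuous in total variation. Hence $P_m$ has a density $p$, and $\partial_tp=s_tp\in L^1$.

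For a test, $\partial_tu_t=0$, and therefore

$$\mathbb Ea=-\mathbb E\,\psi\sum_tu_ts_t.$$

Taking $\psi=1$, and then the supremum over $\psi$, gives (14) for smooth $u$. Bounded approximation gives it for measurable $u$. The converse follows from the same identity and the Cauchy–Schwarz inequality.

(ii) Use the test $u_j=\chi(z_1,\dots,z_{j-1})$, $\psi=\chi\cdot\varphi(z_j)$. By (1),

$$\mathbb E\,\chi^2\big(2\sigma\varphi'(z_j)-1-\varphi(z_j)^2\big)\le0.$$

Thus the conditional mean of the bracket is almost surely nonpositive. This holds simultaneously for a countable dense set of $\varphi$, and hence for all $\varphi$. So the conditional law satisfies (2) for tests of length one, and the argument of (i) applies to it. For the converse, integrate by parts in the last coordinate. ∎

Let $\sigma=\sigma_i(P)$. If $\sigma=0$, the inequalities are trivial and the noise described next for $i=0$ serves. Assume $\sigma>0$.

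*Step 1: a random problem.* Put $\rho=n^{-1/5}$ and fix an interior point $\theta^\circ$ of $\Theta$. Split $\{1,\dots,n\}$ into $k^2$ consecutive segments whose lengths differ by at most one. Let $j(t)$ be the number of the segment containing $t$.

Draw the coordinates of $\theta-\theta^\circ$ and the numbers $\mu_1,\dots,\mu_{k^2}$ independently with density $\rho^{-1}\cos^2(\pi s/2\rho)$, $|s|\le\rho$. Denote the joint density of $(\theta,\mu)$ by $\varpi$. Put

$$f=f_\theta,\qquad\xi_t=\xi_t^0+\mu_{j(t)},\qquad F_t=f_\theta(x_t)+\mu_{j(t)},$$

so that $y_t=F_t+\xi^0_t$.

For $i=0$, let $\xi^0$ consist of independent blocks with law $P_k$. For all $\theta,\mu$, the noise satisfies condition 3, and it has type $\{P\}$ by the law of large numbers. The scores of $\xi^0$ satisfy (14), because the contributions of the blocks are martingale differences. For (c), let $\xi^0$ have law $P$ instead.

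For $i=1$, let $p_j(\cdot\mid z_1,\dots,z_{j-1})$, $j\le k$, be the conditional laws of Lemma 2(ii). Put $q_j=p_j$ if each of $p_1,\dots,p_j$ along the given path has Fisher information at most $\sigma^{-2}$ and second moment at most $k^2$. Otherwise put $q_j=\mathcal N(0,\sigma^2)$. These kernels generate a law $P'_k$ on $\mathbb R^k$. By Markov's inequality it is within $O(1/k)$ of $P_k$ in total variation. Each of its one-dimensional marginals is at most the measure $P_1+\mathcal N(0,\sigma^2)$.

Divide time into blocks of length $k$. Draw $\xi^0_t$ from the appropriate kernel $q_j$, conditioned on the earlier values in its block of

$$z_s=y_s-f_{\theta^\circ}(x_s)=\xi_s^0+O(\rho).$$

This noise is of kind 1. It continues the observed sequence $z$, so an old probe yields no further information.

We check conditions 3 and 5 for arbitrary $\theta,\mu$. A shift by $s$ changes a density with Fisher information at most $\sigma^{-2}$ by at most $|s|/\sigma$ in $L^1$. So, given the earlier blocks, each block of $z$ is within $O(k\rho)$ of $P'_k$ in total variation.

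For a bounded Lipschitz function of finitely many coordinates, the block averages therefore have conditional means that tend uniformly to its $P$-mean. Since $\xi_t=z_t+O(\rho)$, the law of large numbers for martingale differences gives type $\{P\}$.

For large $n$, all the kernels have second moment at most $k^2$. Hence $\mathbb E[(\xi_t^0)^2;|\xi_t^0|>K]$ differs from its value under $P'_k$ by $O(k^3\rho)=o(1)$, uniformly in $t$ and $K$. This gives condition 3.

*Step 2: an information inequality.* Given $\omega$, the density of $(\theta,\mu,y)$ in the two cases is

$$Q=\varpi\,p(y-F)\qquad\text{or}\qquad Q=\varpi\prod_tq_t(y_t-F_t\mid z).$$

Here $p$ is the density of $\xi^0$ and $q_t$ is the kernel used at time $t$. At fixed $y$, neither $x_t$ nor $z$ depends on $(\theta,\mu)$. In the second case the scores $s_t=q_t'/q_t$ are martingale differences with conditional variance at most $\sigma^{-2}$. So (14) holds in both cases, conditionally on $(\theta,\mu,\omega)$.

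For each segment $j$, let $\vartheta_j$ be either $\theta$ or a $\Theta'$-valued function of $(\omega,y)$. Consider the derivatives

$$\mathcal D_l=\frac\partial{\partial\theta_l}+\delta\sum_j(\vartheta_j-\theta)_l\frac\partial{\partial\mu_j},\qquad l=1,\dots,N.$$

At fixed $y$ these vector fields are divergence free. Also $\mathcal D_lF_t=-\delta(x_t-\vartheta_{j(t)})_l$. Hence

$$\mathcal D_l\log Q=\mathcal D_l\log\varpi+\ell_l,\qquad\ell=\delta\sum_ts_t\,(x_t-\vartheta_{j(t)}),$$

and $\|\mathcal D_l\log\varpi\|\le Ck^2/\rho$. For every bounded estimate $\hat\theta(\omega,y)$, integration by parts in $(\theta,\mu)$ gives

$$\int(\hat\theta-\theta)_l\,\mathcal D_lQ=1.$$

To justify this identity, first mollify the noise densities. Then $Q$ and $\mathcal D_lQ$ converge in $L^1$ as the mollification is removed. In the first case this holds because the triangular map $y\mapsto y-F$ preserves Lebesgue measure. In the second it follows by replacing the factors one at a time and using dominated convergence.

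Summing over $l$ and using the Cauchy–Schwarz inequality, we get

$$N\le\|\hat\theta-\theta\|\,\big(Ck^2/\rho+\|\ell\|\big).\tag{15}$$

If each $\vartheta_j$ uses only measurements preceding segment $j$, then (14) gives

$$\|\ell\|^2\le\delta^2\sigma^{-2}\sum_t\mathbb E|x_t-\vartheta_{j(t)}|^2.\tag{16}$$

*Step 3: the regret.* Let $\bar R_t$ be the regret of the first $t$ steps, averaged over $(\theta,\mu)$. Some value of $(\theta,\mu)$ has regret at least $\bar R_n$. We may therefore assume $\bar R_n\le N\sigma\sqrt n$.

Put $\hat\theta_t=\mathbb E[\theta\mid\omega,y_1,\dots,y_{t-1}]$ and $v_t=\mathbb E|\hat\theta_t-\theta|^2$. The $v_t$ are nonincreasing, and

$$\mathbb E|x_t-\theta|^2=\mathbb E|x_t-\hat\theta_t|^2+v_t.$$

In particular, $v_t\le C\sqrt n/t$.

On the first $k$ segments, which end at $t_0\sim n/k$, take $\vartheta_j=\theta$. On each later segment let $\vartheta_j$ be the value of $\hat\theta_t$ at its first instant. For $s\le t$ we have $\mathbb E|\hat\theta_t-\hat\theta_s|^2=v_s-v_t$. Telescoping gives

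$$\sum_{t>t_0}\mathbb E|\hat\theta_t-\vartheta_{j(t)}|^2\le(n/k^2+1)\,v_{t_0}=O(\sqrt n/k).$$

Put

$$X=\sum_{t\le t_0}\mathbb E|x_t-\theta|^2+\sum_{t>t_0}\mathbb E|x_t-\hat\theta_t|^2.$$

By (15), (16) and Minkowski's inequality,

$$N\le\sqrt{v_n}\,\big(\delta\sqrt X/\sigma+o(n^{1/4})\big)=\delta\sqrt{v_nX}/\sigma+o(1).$$

Consequently,

$$\bar R_n\ge\frac\delta2\big(X+(n-t_0)v_n\big)\ge\delta\sqrt{(n-t_0)v_nX}\ge(N\sigma-o(1))\sqrt n.$$

This proves (b) and the first claim of (c).

For the last claim, omit $\mu$, take all $\vartheta_j=\theta$, and again assume $\bar R_n\le N\sigma\sqrt n$. Apply (15) and (16) to the first $t-1$ measurements. For some $\varepsilon_n=o(\sqrt n)$ they give

$$\bar R_t-\bar R_{t-1}\ge\frac{\delta v_t}2\ge\frac{N^2\sigma^2}{4(\bar R_{t-1}+\varepsilon_n)}.$$

Thus $(\bar R_t+\varepsilon_n)^2$ increases by at least $N^2\sigma^2/2$ at each step, which proves the claim. ∎

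## 4. GAUSSIAN NOISE AND UNKNOWN BUT BOUNDED NOISE

In this section the minimax regret is the infimum over algorithms of the supremum of $R_n$ over the stated noises and all functions satisfying conditions 1 and 2.

Let $P$ be a stationary ergodic Gaussian law. Let $S$ be the density of the absolutely continuous part of its spectral measure, normalized so that $S\equiv1$ for white noise of unit variance.

**Corollary 1.** *For this law,*

$$\sigma_0(P)^2=\operatorname{ess\,inf}S,\qquad\sigma_1(P)^2=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log S\Big).$$

*If the noise has exactly the law $P$ and is independent of the probes, the minimax regret is $(N\sigma_0(P)+o(1))\sqrt n$. It is attained by $\mathcal A_0$, which does not know $S$.*

*Proof.* The formula for $\sigma_1$ follows from Lemma 2(ii) and the Kolmogorov–Szegő formula for the one-step prediction error.

Let $\Sigma_m$ be the covariance matrix of $P_m$. If it is singular, then $\sigma_0=0$ by Lemma 2(i). Otherwise write $\Sigma_m^{-1}=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular. Then $\sum_tu_ts_t=-\sum_t(\Gamma u)_t\epsilon_t$, where $\epsilon_t$ are the normalized innovations. For causal $u$, its second moment is $\mathbb E|\Gamma u|^2$. In both cases Lemma 2(i) gives $\sigma_0^2=\inf_m\lambda_{\min}(\Sigma_m)$. By Herglotz's theorem this equals $\operatorname{ess\,inf}S$.

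The upper bound for the regret is part (a) of the theorem. For the lower bound, let $\sigma=\sigma_0>0$. The noise is the sum of white Gaussian noise of variance $\sigma^2$ and an independent process. We include that process in $\omega$, so it is enough to treat white noise.

Use the construction above with a single segment, and regard $\mu$ as part of the function. Take $\vartheta=\hat\theta=\bar x=n^{-1}\sum_tx_t$ in (15). Put $X=\mathbb E\sum_t|x_t-\bar x|^2$ and $v=\mathbb E|\bar x-\theta|^2$. Now $s_t=-(y_t-F_t)/\sigma^2$, so a second integration by parts gives

$$\sum_l\mathbb E\,\ell_l\,\mathcal D_l\log Q=-\sum_l\mathbb E\,\mathcal D_l\ell_l=\delta^2X/\sigma^2.$$

Hence $\|\ell\|\le\delta\sqrt X/\sigma+C/\rho$. Also $\bar R_n=\frac\delta2(X+nv)$, so we may assume $v\le Cn^{-1/2}$. Then (15) yields $\bar R_n\ge\delta\sqrt{nvX}\ge(N\sigma-o(1))\sqrt n$. ∎

For example, let $\epsilon_t$ be independent standard normal variables. The law of $\xi_t=\epsilon_t-\epsilon_{t-1}$ has $\sigma_0=0$ and $\sigma_1=1$. For this type the minimax regret is $o(\sqrt n)$ against noise of kind 0, and asymptotically $N\sqrt n$ against noise of kind 1. So the ability to react to past probes can change the order of the regret.

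Outside the Gaussian case the spectrum does not determine the constants. By Lemma 2, independent identically distributed errors with Fisher information $\mathcal I$ have $\sigma_0=\sigma_1=\mathcal I^{-1/2}$. The stationary process $\xi_t=(1+\gamma\xi_{t-1}^2)^{1/2}\epsilon_t$, $0<\gamma<1$, is uncorrelated with variance $1/(1-\gamma)$. Yet Lemma 2(ii) gives $\sigma_1=1$ for every $\gamma$.

We turn to nonrandom noise. Let $K\subset\mathbb R^{\mathbb N}$ be a nonempty, uniformly bounded set that is closed under coordinatewise convergence and under the shift. Let $\mathcal M(K)$ be the set of stationary laws carried by $K$. The next statement is a variational principle: the worst sequence costs as much as the least favourable stationary process.

**Corollary 2.** *Over the nonrandom noises within uniform distance $n^{-1/5}$ of $K$, the minimax regret is*

$$\Big(N\sup_{P\in\mathcal M(K)}\sigma_0(P)+o(1)\Big)\sqrt n.$$

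*The algorithm $\mathcal A_0$ attains it for all such $K$ simultaneously.*

*Proof.* The set $\mathcal M(K)$ is compact and contains every limit of the empirical laws in condition 5. Apply (a) to nearly worst problems. For the lower bound, apply (c) to $P\in\mathcal M(K)$ and choose a realization of the noise whose regret is at least the mean. ∎

**Corollary 3.** *Over all noises of kind 1 with $|\xi_t|\le B$, the minimax regret is*

$$\Big(\frac{NB}\pi+o(1)\Big)\sqrt n.$$

*The same holds over nonrandom noises with this bound. In both cases it is attained by $\mathcal A_1$, which does not know $B$.*

*Proof.* These noises have type $\mathcal M([-B,B]^{\mathbb N})$. By Wirtinger's inequality, an absolutely continuous density $p$ on $\mathbb R$ that vanishes outside $[-B,B]$ has Fisher information

$$4\int\big((\sqrt p)'\big)^2\ge\pi^2/B^2.$$

So Lemma 2(ii) gives $\sigma_1\le B/\pi$ on this set of laws, and (a) gives the upper bound.

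For the lower bound, take $0<B'<B$ and independent errors with density $B'^{-1}\cos^2(\pi s/2B')$ on $[-B',B']$. They have $\sigma_0=B'/\pi$. For large $n$, the drift in (c) keeps the noise in $[-B,B]$. Choose a realization as in Corollary 2 and let $B'\to B$. ∎

## REFERENCES

1. Granichin O.N. Stochastic Approximation Under Dependent Noises. St. Petersburg University.

2. Polyak B.T., Tsybakov A.B. Optimal Orders of Accuracy for Search Algorithms of Stochastic Optimization. Problems Inform. Transmission, v.26 (1990), no.2, p.126–133.

3. Shamir O. On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization. Proc. COLT, 2013, p.3–24.

4. Akhavan A., Pontil M., Tsybakov A.B. Exploiting Higher Order Smoothness in Derivative-Free Optimization and Continuous Bandits. NeurIPS, v.33 (2020), p.9017–9027.

5. Akhavan A., Chzhen E., Pontil M., Tsybakov A.B. Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm. J. Mach. Learn. Res., v.25 (2024), no.370, p.1–50.

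6. Yu Q., Wang Y., Huang B., Lei Q., Lee J.D. Stochastic Zeroth-Order Optimization under Strongly Convexity and Lipschitz Hessian: Minimax Sample Complexity. arXiv:2406.19617, 2024.

7. Zhang H. et al. Sharp Minimax Rates for Highly Smooth Strongly Convex Zeroth-Order Optimization. arXiv:2610.00276, 2026.

8. Prokhorov B., Chebykin S., Gasnikov A., Beznosikov A. Gradient-Free Approaches is a Key to an Efficient Interaction with Markovian Stochasticity. arXiv:2601.01160, 2026.

9. Fabian V. Asymptotically Efficient Stochastic Approximation; the RM Case. Ann. Statist., v.1 (1973), p.486–495.

10. Steigerwald D.G. Adaptive Estimation in Time Series Regression Models. J. Econometrics, v.54 (1992), p.251–275.

11. Drost F.C., Klaassen C.A.J., Werker B.J.M. Adaptive Estimation in Time-Series Models. Ann. Statist., v.25 (1997), p.786–817.

12. Spall J.C. Adaptive Stochastic Approximation by the Simultaneous Perturbation Method. IEEE Trans. Automat. Control, v.45 (2000), p.1839–1853.

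13. Huber P.J. Robust Statistics. Wiley, New York, 1981.

14. Cesa-Bianchi N., Lugosi G. Prediction, Learning, and Games. Cambridge University Press, 2006.

15. Gill R.D., Levit B.Y. Applications of the van Trees Inequality: a Bayesian Cramér–Rao Bound. Bernoulli, v.1 (1995), p.59–79.

16. Keskin N.B., Zeevi A. Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies. Oper. Res., v.62 (2014), p.1142–1167.

17. Goodwin G.C., Payne R.L. Dynamic System Identification: Experiment Design and Data Analysis. Academic Press, New York, 1977.
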